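# Sharp Convergence Rates of Empirical Means with Alpha-Mixing Input Sequences, and an Application to PAC Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the empirical mean of $m$ samples of a function bounded by $F$ along a stationary process with alpha-mixing coefficients $\alpha(k)$. It is shown that the inequalities of Hoeffding, Bennett and Bernstein hold with exactly their classical exponents for $m/k$ samples, plus a multiple of $\alpha(k)$ that does not grow with the sample size. For a deviation $\epsilon$, the Hoeffding remainder is $(4F/\epsilon+8)\alpha(k)$, and the order $F/\epsilon$ is optimal. These estimates are then used to determine, up to a factor $1+o(1)$, the largest deviation probability compatible with a prescribed logarithmic, polynomial or quasi-polynomial mixing rate. For polynomial rates, this identifies the best asymptotic constant in the polynomial term of Rio's Fuk–Nagaev bound for bounded stationary sums. An application to PAC learning is given.**

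## I. Introduction

Let $\{\mathcal X_t\}_{t\in\mathbb Z}$ be a stationary process with values in a measurable space $X$, law $P$ and one-dimensional marginal $P_0$. Let $f:X\to[-F,F]$ be measurable, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. Write $Y_t:=f(\mathcal X_t)$ and $S_m:=Y_1+\dots+Y_m$. The quantities of interest are

$$q_u(m,\epsilon):=P\{S_m>m\epsilon\},\qquad q_l(m,\epsilon):=P\{S_m<-m\epsilon\},\qquad q:=q_u+q_l.$$

They vanish for $\epsilon\ge F$, so we take $0<\epsilon<F$.

For i.i.d. samples, $q_u$ and $q_l$ are at most $e^{-mI}$, where, with $\nu:=\epsilon F/\sigma^2$, the exponent $I$ can be any of

$$I_{\rm Hoeffding}:=\frac{\epsilon^2}{2F^2},\quad I_{\rm Bennett}:=\frac{\sigma^2}{F^2}[(1+\nu)\ln(1+\nu)-\nu],\quad I_{\rm Bernstein}:=\frac{\epsilon^2}{2(\sigma^2+\epsilon F/3)}.$$

Vidyasagar [15, Theorem 2] extended these inequalities to $\alpha$-mixing inputs without assuming any mixing rate. For $k\le m$ and $l=\lfloor m/k\rfloor$, his Hoeffding-type estimate is

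$$q_u(m,\epsilon)\le \exp(-lI_{\rm Hoeffding})+4l\,e^{\epsilon l/F}\alpha(k). \tag{1}$$

For the other two types, his proof gives the remainder $4l(1+\nu)^l\alpha(k)$. Thus the classical exponent is preserved, but the remainder grows exponentially in $l$.

Other estimates obtain a smaller remainder by giving up part of the exponent. In [1], [5], [6] the remainder grows linearly in $l$ or $m$. The closest result is Rio's inequality [12, Theorem 6.1]. Its remainder has order $\alpha(k)F/\epsilon$, but its exponential term is evaluated at a fixed fraction of the deviation. For example, in the form recently used for binary variables in [8, Lemma 2.1], the exponent is about $2l\epsilon^2/49$, where Hoeffding's is $2l\epsilon^2$. The coupling method allots a part $\theta\epsilon$ of the deviation to the coupling error, at a cost of order $\alpha(k)F/(\theta\epsilon)$, so it does not allow $\theta=0$.

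The first result of this note, Theorem 2, gives the exact classical exponents together with a remainder that does not depend on $l$.

The second result concerns the speed of convergence. When $\alpha(k)=O(k^{-p})$, Rio's Fuk–Nagaev inequality [12, Theorem 6.2] gives $q(m,\epsilon)=O(m^{-p})$, and Dedecker, Gouëzel and Merlevède [2] give examples attaining this order. These results leave the constant undetermined. Theorem 3 gives an asymptotically exact formula for the worst case, for a wide class of rates and also for moderate deviations. To our knowledge both results are new. Geometric and stretched-exponential rates call for different methods [9], [10] and are not covered by Theorem 3.

## II. Alpha-Mixing Stochastic Processes

This section recalls the mixing coefficient and a covariance estimate. Let $\Sigma_i^j$ be the $\sigma$-algebra generated by $\mathcal X_t$, $i\le t\le j$. The **alpha-mixing coefficient** is

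$$\alpha(k):=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\Sigma_{-\infty}^0,\ B\in\Sigma_k^\infty\}.$$

Let $\alpha_f(k)\le\alpha(k)$ be the same supremum restricted to events $B=\{Y_k>y\}$. Ibragimov's inequality [4] gives $|E(Y_0Y_k)|\le4F^2\alpha(k)$. The following variant is standard.

**Theorem 1:** Suppose $f$ takes values in an interval $J$ of length $d$, and $M$ is a $\Sigma_{-\infty}^{t-k}$-measurable random variable. Suppose $G(w,y)$ is bounded, measurable and continuously differentiable in $y\in J$, with $0\le\partial_yG\le L$. Put $\bar G(w):=EG(w,Y_0)$. Then

$$EG(M,Y_t)\le E\bar G(M)+Ld\,\alpha_f(k).$$

**Proof:** We have

$$G(M,Y_t)-\bar G(M)=\int_J\int_0^L \mathbf 1\{\partial_yG(M,y)>z\}\,\big[\mathbf 1\{Y_t>y\}-P\{Y_t>y\}\big]\,dz\,dy,$$

and the integrand has expectation at most $\alpha_f(k)$. ■

## III. Main Results

The two main theorems are stated first. Their proofs follow three lemmas.

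**Theorem 2:** Let the process and $f$ be as in Section I. Given integers $1\le k\le m$, put $l:=m/k$, which need not be an integer. Then the following inequalities hold.

**Hoeffding-type:**
$$q_u(m,\epsilon)\le\exp(-lI_{\rm Hoeffding})+\Big(\frac{4F}{\epsilon}+8\Big)\alpha(k). \tag{2}$$

**Bennett-type:**
$$q_u(m,\epsilon)\le\exp(-lI_{\rm Bennett})+\frac{12F}{\epsilon}\,[1+\ln(1+\nu)]\,\alpha(k). \tag{3}$$

**Bernstein-type:**
$$q_u(m,\epsilon)\le\exp(-lI_{\rm Bernstein})+\Big(\frac{16F}{\epsilon}+12\Big)\alpha(k). \tag{4}$$

The same bounds hold for $q_l$, and twice these bounds hold for $q$. Throughout, $\alpha(k)$ may be replaced by $\alpha_f(k)$. Finally, in none of (2)–(4) can the coefficient of $\alpha(k)$ be replaced by a constant smaller than $F/\epsilon-1$.

For the second theorem, call a nonincreasing function $a:(0,\infty)\to(0,\infty)$ a **slow rate** if it tends to zero, $H:=\ln(1/a)$ is concave and differentiable on some half-line $[t_0,\infty)$, and

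$$H(t/H(t))\sim H(t)\quad\text{as }t\to\infty. \tag{5}$$

Here $\sim$ means that the ratio tends to one. For every $p>0$, all positive multiples of $[\ln(1+t)]^{-p}$, $t^{-p}$ and $\exp(-[\ln(1+t)]^p)$ are slow rates.

Let $Q(m,\epsilon)$ be the supremum of $q(m,\epsilon)$ over all stationary processes with $\alpha(k)\le a(k)$ for every $k\ge1$, and all zero-mean $f$ with $|f|\le F$. Define $Q_u$ from $q_u$ in the same way.

**Theorem 3:** Suppose $a$ is a slow rate, and put $x:=m\epsilon/F$. For each fixed $\epsilon\in(0,F)$, as $m\to\infty$,

$$Q(m,\epsilon)\sim Q_u(m,\epsilon)\sim\Gamma(m,x):=\inf_{0<t<x}\ a(t)\max\Big\{1,\frac{m-x}{x-t}\Big\}. \tag{6}$$

More generally, (6) holds when $\epsilon$ depends on $m$, provided that $x\to\infty$, $\limsup x/m<1$, and, for some $\eta>0$ and all large $m$,

$$\frac mx\le a(x)^{\eta-1},\qquad m\,H(x)^8\sum_{1\le j\le x}a(j)\le x^2. \tag{7}$$

For $a(t)=a_0t^{-p}$, condition (7) holds whenever $x\ge m^\theta$ with $\theta>\max\{1/2,\,1/(p+1)\}$. The infimum is attained at $t=\max\{px/(p+1),\,2x-m\}$, and (6) becomes

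$$Q(m,\epsilon)\sim\begin{cases}\dfrac{(p+1)^{p+1}}{p^p}\cdot\dfrac{a_0(m-x)}{x^{p+1}}, & \dfrac xm\le\dfrac{p+1}{p+2},\\[3mm] a_0(2x-m)^{-p}, & \dfrac xm\ge\dfrac{p+1}{p+2}.\end{cases}$$

The first lemma contains the main argument. Define $\chi(y):=e^y-1-y$ for $y<0$ and $\chi(y):=0$ for $y\ge0$. This function is convex, and $0\le\chi(y)\le y^2/2$.

**Lemma 1:** Suppose $f$ has mean zero and takes values in an interval of length $d$. Let $\lambda,\mu>0$ be such that $Z_t:=\lambda Y_t-\mu$ satisfies $Ee^{Z_0}\le1$. Suppose $c>1$ and $s\ge0$ satisfy

$$c\,[\mu-E\chi(s+Z_0)]\ge1+s+1/c. \tag{8}$$

Then, for $1\le k\le m$ and $l=m/k$,

$$q_u(m,\epsilon)\le e^{-l(\lambda\epsilon-\mu)}+\lambda d\min\{c,\,l-1\}\,\alpha_f(k). \tag{9}$$

If $f\ge-b$, then (8) holds with

$$s=\lambda b+\mu,\qquad c=2+(1+\lambda b)/\mu. \tag{10}$$

The idea is to place a bet on every window of length $m$ and to bound the long-run frequency of winning windows. Summing products over starting times is borrowed from the Shiryaev–Roberts statistic [13]. Splitting time into residue classes goes back to Hoeffding [3] and is also used in [15]. Here the classes are linked by a common reserve, which behaves like the queue in Lindley's recursion [7].

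**Proof:** Under (10) we have $s+Z_0\ge0$ and $c\mu=1+s+\mu\ge1+s+1/c$. This proves the last assertion.

For $r>0$ and $w\ge0$, define

$$\Psi_r(w):=\min_{0<\theta\le1}(\theta w-r\ln\theta)=\begin{cases}w,&w\le r,\\ r[1+\ln(w/r)],&w\ge r.\end{cases}$$

This function is nonnegative, increasing, concave and continuously differentiable, with $\Psi_r'\le1$ and $w\Psi_r'(w)\le r$. Moreover,

$$\Psi_r(re^y)=r[1+y+\chi(y)],\qquad \Psi_{c-1}(w)+\Psi_1(w')\le\Psi_c(w+w'). \tag{11}$$

The inequality follows from the representation as a minimum. The identity shows that $\Psi_1(w)\ge1+\ln w$.

Put $K:=ce^s$ and $\delta:=e^{-l(\lambda\epsilon-\mu)}$. By stationarity, each of the events

$$\mathcal E_j:=\{k\ln\delta+Z_{j+1}+\dots+Z_{j+m}>0\}$$

has probability $q_u(m,\epsilon)$.

**Step 1:** We show that

$$E\Psi_c(we^{Z_0})\le\Psi_{c-1}(w)-\mathbf 1\{w=K\},\qquad0\le w\le K. \tag{12}$$

For $w\le c-1$, the left side is at most $wEe^{Z_0}\le w=\Psi_{c-1}(w)$. For $w=K$, (11) and (8) give

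$$E\Psi_c(Ke^{Z_0})=c[1+s-\mu+E\chi(s+Z_0)]\le(c-1)(1+s)-1/c.$$

Since $\ln[c/(c-1)]\ge1/c$, we also have

$$\Psi_{c-1}(K)-1=(c-1)\Big[1+s+\ln\frac c{c-1}\Big]-1\ge(c-1)(1+s)-1/c.$$

Thus (12) holds at $K$. On $[c-1,K]$, the difference $E\Psi_c(we^{Z_0})-\Psi_{c-1}(w)$ is a convex function of $\ln w$, by (11). It is nonpositive at both endpoints, and hence throughout.

**Step 2:** We construct the bets. There are $k$ accounts, one for each residue modulo $k$, and all are initially empty. An account holds stakes, each labelled by an integer $j\ge k$ that refers to the window $(j,j+m]$. Set $R_0:=0$, and $M_t:=0$ for $t\le0$. At time $t\ge1$, perform the following operations on the account $t\bmod k$, whose current balance is $M_{t-k}$.

1. Multiply every stake by $e^{Z_t}$.
2. Withdraw each stake whose label satisfies $j+m-k<t\le j+m$. Denote its value by $w_{j,t}/k$, and the total withdrawn by $W_t$.
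3. For each $j\ge k$ with $j-k<t\le j$, deposit a stake $\delta/k$ labelled $j$. Let $U_t>0$ be the resulting balance.
4. Define the new balance and the reserve by
$$M_t:=\min\{K,\,U_te^{R_{t-1}}\},\qquad R_t:=R_{t-1}+\ln(U_t/M_t),$$
and multiply every stake in the account by $M_t/U_t=e^{R_{t-1}-R_t}$.

For each $t$, these variables are bounded and $\Sigma_{-\infty}^t$-measurable. Also $R_t\ge0$, and $R_t>0$ implies $M_t=K$.

Each label $j$ has one stake in each account. Taken together, these $k$ stakes undergo operation 1 exactly once at each time in $(j,j+m]$. They undergo operation 4 exactly once at each time in $(j-k,j+m-k]$. Therefore

$$\sum_{t=j+m-k+1}^{j+m}\ln w_{j,t}=k\ln\delta+\sum_{t=j+1}^{j+m}Z_t+R_{j-k}-R_{j+m-k}.$$

On $\mathcal E_j$, either this sum is positive or $R_{j+m-k}>0$. Since $\Psi_1(w)\ge\max\{0,1+\ln w\}$, it follows that

$$\mathbf 1_{\mathcal E_j}\le\frac1k\sum_{t=j+m-k+1}^{j+m}\Psi_1(w_{j,t})+\mathbf 1\{M_{j+m-k}=K\}.$$

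At most $k$ stakes are withdrawn at any one time. Hence concavity and $\Psi_1(0)=0$ give $k^{-1}\sum_j\Psi_1(w_{j,t})\le\Psi_1(W_t)$. Summing over $k\le j\le T-m$, for a large integer $T$, we obtain

$$(T-m-k+1)\,q_u(m,\epsilon)\le\sum_{t=1}^T\big[E\Psi_1(W_t)+P\{M_{t-k}=K\}\big]. \tag{13}$$

**Step 3:** We bound the right side of (13). Either $R_t=0$ or $M_t=K>c-1$. In both cases,

$$\Psi_{c-1}(M_t)+(c-1)R_t=\Psi_{c-1}(M_te^{R_t})=\Psi_{c-1}(U_te^{R_{t-1}})\le\Psi_{c-1}(U_t)+(c-1)R_{t-1}.$$

Next, $W_t\le M_{t-k}e^{Z_t}$ and $U_t\le M_{t-k}e^{Z_t}-W_t+\delta$. So (11) yields

$$\Psi_{c-1}(U_t)+\Psi_1(W_t)\le\Psi_c(M_{t-k}e^{Z_t})+\delta.$$

Apply Theorem 1 with $G(w,y)=\Psi_c(we^{\lambda y-\mu})$, $0\le w\le K$, and $L=\lambda c$. Together with (12), this gives

$$E\Psi_c(M_{t-k}e^{Z_t})\le E\Psi_{c-1}(M_{t-k})-P\{M_{t-k}=K\}+\lambda dc\,\alpha_f(k).$$

By the last three displays, the $t$-th summand in (13) is at most

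$$\delta+\lambda dc\,\alpha_f(k)+E[\Psi_{c-1}(M_{t-k})-\Psi_{c-1}(M_t)]+(c-1)E[R_{t-1}-R_t].$$

The last two terms telescope to a nonpositive total. Dividing (13) by $T$ and letting $T\to\infty$ proves $q_u\le\delta+\lambda dc\,\alpha_f(k)$.

**Step 4:** It remains to obtain $l-1$ in place of $c$. Split $\{1,\dots,m\}$ into its residue classes $C_1,\dots,C_k$, and put $w_i:=\delta\prod_{t\in C_i}e^{Z_t}$. As in Step 2, $\mathbf 1_{\mathcal E_0}\le k^{-1}\sum_i\Psi_1(w_i)$.

Jensen's inequality gives $E\Psi_1(we^{Z_0})\le\Psi_1(w)$. Remove the factors of $w_i$ one at a time, starting with the latest, by Theorem 1 with $L=\lambda$. The earliest factor incurs no error, so

$$E\Psi_1(w_i)\le\delta+\lambda d(|C_i|-1)\alpha_f(k).$$

Averaging over $i$ completes the proof. ■

The lower bounds come from rare long bursts. The examples in [2] use long excursions in a similar way. Here a single burst length is tuned to the sample size.

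**Lemma 2:** Let $D\ge1$ be an integer and let $0<\rho D\le1/2$. There exist a stationary process with $\alpha(k)\le\rho(D-k)_+$ for all $k\ge1$, and a zero-mean $f$ with $|f|\le1$ and variance at most $2\rho D$, such that

$$q_u(m,\epsilon)\ge1-\exp[-\rho(m+D+1-2n)]$$

for every integer $n$ with $m\epsilon+2m\rho D<n\le\min\{m,D\}$.

**Proof:** Let $\zeta_t$ be i.i.d. Bernoulli variables with mean $\rho$, and put $\mathcal X_t:=\max\{\zeta_{t-D+1},\dots,\zeta_t\}$. Then $\pi:=P\{\mathcal X_0=1\}\le\rho D$. Set $f(1):=1$ and $f(0):=-\pi/(1-\pi)\ge-2\rho D$. The mean is zero and the variance is $\pi/(1-\pi)$.

Events $A\in\Sigma_{-\infty}^0$ and $B\in\Sigma_k^\infty$ are conditionally independent given the $(D-k)_+$ variables $\zeta_t$ with $k-D<t\le0$. Their conditional probabilities lie in $[0,1]$ and are constant on the event that all these variables vanish. Each therefore has variance at most $\rho(D-k)_+$. The Cauchy–Schwarz inequality gives the bound on $\alpha(k)$.

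There are $m+D+1-2n$ values of $t$ for which $[t,t+D-1]$ contains at least $n$ of the indices $1,\dots,m$. If $\zeta_t=1$ for any of them, then $S_m\ge n-2m\rho D>m\epsilon$. ■

The last lemma describes the infimum in (6). Two properties of slow rates will be used. First, iterating the map $t\mapsto t/H(t)$ in (5), and using monotonicity, shows that for each fixed $j$,

$$t/H(t)^j\to\infty,\qquad H(t/H(t)^j)\sim H(t). \tag{14}$$

In particular, $H(t/2)\sim H(t)$. Second, since $H$ is eventually concave and tends to infinity, $0<H'(t)\le2H(t)/t$ for large $t$.

**Lemma 3:** Suppose $a$ is a slow rate, $x\to\infty$ and $\limsup x/m<1$. Put $h:=H(x)$. For large $m$, the infimum in (6) is attained at some $\tau$. With $\rho:=-a'(\tau)$ and $D:=\tau+1/H'(\tau)$, the following hold.

(i) $a(x)m/(2x)\le\Gamma(m,x)\le2a(x/2)m/x$.

(ii) $D\ge x$, $\ \Gamma(m,x)=\rho(m+D-2x)$, and $x/(x-\tau)=O(h)$.

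(iii) $\rho D\le e^{-(1+o(1))h}$, and $\rho(D-k)\le a(k)$ for all $k\ge1$.

**Proof:** Let $\phi(t)$ be the function minimized in (6). Then $\phi(t)\ge a(t)m/(2x)$ and $\phi(x/2)\le2a(x/2)m/x$, which proves (i). These bounds also restrict the minimization to points with $a(t)\le4a(x/2)$, and such points tend to infinity with $m$. Since $\phi$ is continuous on $[t_0,x)$ and tends to infinity at $x$, a minimizer $\tau$ exists. It satisfies $\tau\to\infty$ and $a(\tau)\le e^{-(1+o(1))h}$.

For $t_0\le t\le2x-m$, the function $\phi=a$ is strictly decreasing. Hence $\tau\ge2x-m$, and there are two cases.

If $\tau>2x-m$, then $\phi'(\tau)=0$, that is, $H'(\tau)=1/(x-\tau)$. Thus $D=x$, $\Gamma=\rho(m-x)$, and $x/(x-\tau)=1+\tau H'(\tau)\le1+2h$.

If $\tau=2x-m$, then the right derivative of $\phi$ at $\tau$ is nonnegative, which gives $D\ge x$. Also $\Gamma=a(\tau)=\rho(D-\tau)$ and $x/(x-\tau)=x/(m-x)=O(1)$. This proves (ii).

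Finally, $\rho D=a(\tau)[1+\tau H'(\tau)]\le e^{-(1+o(1))h}$. The line $t\mapsto\rho(D-t)$ is tangent at $\tau$ to $a$, which is convex on $[t_0,\infty)$, so it lies below $a$ there. For $k<t_0$ and large $m$, we have $\rho D\le a(t_0)\le a(k)$. ■

**Proof of Theorem 2:** By scaling, assume $F=1$. We use the classical estimates

$$\ln Ee^{\lambda Y_0}\le\frac{\lambda^2}2,\qquad\ln Ee^{\lambda Y_0}\le\sigma^2(e^\lambda-1-\lambda)\le\frac{\sigma^2\lambda^2}{2(1-\lambda/3)},$$

the last inequality being for $0<\lambda<3$. Apply Lemma 1 with $d=2$ and $b=1$. In each case below, $Ee^{Z_0}\le1$ and $\lambda\epsilon-\mu$ equals the required exponent. It remains to bound $2\lambda c$.

**Hoeffding-type:** Take $\lambda=\epsilon$ and $\mu=\epsilon^2/2$. By (10),
$$2\lambda c=4\epsilon+4(1+\epsilon)/\epsilon\le4/\epsilon+8.$$

**Bennett-type:** Take $\lambda=\ln(1+\nu)$ and $\mu=\sigma^2(e^\lambda-1-\lambda)$. If $\lambda\le2$, then (10) gives $c\le2+3/\mu$.

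If $\lambda>2$, take instead $s=\mu$ and $c=3+2/\mu$. In this range $e^\lambda-1-\lambda\ge\lambda^2$, so $E\chi(s+Z_0)\le\lambda^2\sigma^2/2\le\mu/2$. Condition (8) follows from $c\mu/2=1+s+\mu/2\ge1+s+1/c$.

In both cases $c\le3+3/\mu$. Moreover,
$$\frac{\lambda\epsilon}\mu=\lambda+\frac{\lambda^2}{e^\lambda-1-\lambda}\le\lambda+2.$$
Therefore $2\lambda c\le6\lambda+6(\lambda+2)/\epsilon\le12(1+\lambda)/\epsilon$.

**Bernstein-type:** Take $\lambda=\epsilon/(\sigma^2+\epsilon/3)<3$ and $\mu=\lambda\epsilon/2$. By (10),
$$2\lambda c=4\lambda+4(1+\lambda)/\epsilon\le16/\epsilon+12.$$

Replacing $f$ by $-f$ gives the bounds on $q_l$.

For the final assertion, fix $k,\epsilon,\sigma$, and apply Lemma 2 with $D=n=\lceil m\epsilon\rceil+1$ and $\rho=m^{-3}$. As $m\to\infty$, the variance tends to zero, and

$$q_u\ge(1-\epsilon+o(1))m^{-2},\qquad\alpha(k)\le(\epsilon+o(1))m^{-2}.$$

The exponential terms in (2)–(4) are $o(m^{-2})$. Hence the coefficient of $\alpha(k)$ must be at least $1/\epsilon-1$. ■

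**Proof of Theorem 3:** Again assume $F=1$. Put

$$h:=H(x),\qquad u:=\lceil x/h^2\rceil,\qquad\Gamma:=\Gamma(m,x).$$

By (14), $u\sim x/h^2$. For fixed $\epsilon$, the first condition in (7) holds with $\eta=1/2$. The second holds because

$$\sum_{j\le x}a(j)\le a(1)x/h^9+x\,a(x/h^9)=o(x/h^8).$$

It therefore suffices to work under (7). We shall repeatedly use

$$m/x\le e^{(1-\eta)h},\qquad\Gamma\ge e^{-h}m/(2x). \tag{15}$$

**Step 1:** We prove the lower bound. Put $x':=\lceil x\rceil+u$, so that $H(x')\sim h$. Let $\tau',\rho,D$ be given by Lemma 3 at $x'$. By part (ii), $u=o(x'-\tau')$. Hence $x-\tau'\sim x'-\tau'$, and also $m-x\sim m-x'$. Taking $t=\tau'$ in (6) gives

$$\Gamma\le(1+o(1))\,\Gamma(m,x').$$

Apply Lemma 2 with $\rho$, burst length $\lfloor D\rfloor\ge x'$, and $n=x'$. By Lemma 3(iii), the process satisfies $\alpha(k)\le a(k)$ for all $k$. By the same statement and (15), $m\rho D=o(u)$, so this $n$ is admissible. Consequently

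$$Q_u\ge1-\exp[-\rho(m+D-2x')]=1-e^{-\Gamma(m,x')}.$$

Lemma 3(i) and (15) show that $\Gamma(m,x')\to0$. Thus $Q_u\ge(1-o(1))\Gamma$.

**Step 2:** For the upper bound, we separate large and small block sums, following the truncation method for independent sums [11]. All estimates below are uniform over the admissible processes and functions.

Put $V_i:=Y_{(i-1)u+1}+\dots+Y_{iu}$ and $N:=\lfloor m/u\rfloor$. The sequence $\{V_i\}$ is stationary, and its mixing coefficient at lag $j\ge2$ is at most $a((j-1)u)$. Call $i$ *large* if $|V_i|>u/h^4$, and let $\pi$ be the probability of this event.

Apply (2) with sample size $u$ and lag $\lceil x/h^{12}\rceil$. By (14),

$$\pi\le2e^{-(1+o(1))h^2/2}+O(h^4)\,a(x/h^{12})\le e^{-(1+o(1))h}. \tag{16}$$

Let $V_i':=V_i\mathbf 1\{i\text{ is not large}\}$. We claim that

$$P\{|V_1'+\dots+V_N'|>u\}=o(\Gamma). \tag{17}$$

Since $EV_1=0$, (15) and (16) give $N|EV_1'|\le m\pi=o(u)$. It is thus enough to bound the probability that the centered sum exceeds $u/2$ in absolute value. The centered summands are bounded by $2u/h^4$. By Ibragimov's inequality and (7),

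$$N\operatorname{Var}V_1'\le N\,EV_1^2\le m\Big(1+8\sum_{j\le x}a(j)\Big)=O(u^2/h^4).$$

If $4N\le h^4$, the probability is zero. Otherwise apply (4) to these $N$ summands with lag $j_0:=\lceil h^2\rceil+1\le N$, at which the mixing coefficient is at most $a(x)$. The exponent is

$$\frac{u^2/4}{2j_0\,[N\operatorname{Var}V_1'+u^2/(3h^4)]},$$

which is at least a positive constant times $h^2$. The remainder is $O(a(x)N/h^4)=O(\Gamma/h^2)$. This proves (17).

Outside the event in (17), $|S_m|>x$ forces at least $n:=\lfloor x/u\rfloor-1$ of the indices $1,\dots,N$ to be large. Indeed, each large block contributes at most $u$, as do the final incomplete block and the total of the small blocks. It remains to bound the probability of having at least $n$ large indices. Let $i_1$ and $i_2$ be the first and last of them, and put $L:=\lceil h^4\rceil$.

**Step 3:** Consider the case $i_2-i_1\ge2L$, which requires $N>2L$. Divide $1,\dots,N$ into at most $2N/L$ groups of at most $L$ consecutive indices. Some group contains a large index and is followed, at distance greater than $L$, by another large index not exceeding $N$. By the definition of the mixing coefficient, this has probability at most

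$$\frac{2N}L\,[a(Lu)+L\pi\cdot N\pi]\le\frac{2m\,a(x)}{xh^2}+2h^4\Big(\frac mx\Big)^2\pi^2=o(\Gamma),$$

where the last step uses (15) and (16).

**Step 4:** Now consider the case $i_2-i_1<2L$. Let $\tau$ be the minimizer for $\Gamma(m,x)$, and put $j:=\lceil\tau/u\rceil+1$ and $r:=n-j$. By Lemma 3(ii), $(x-\tau)/u\to\infty$. Also $(m-x)/u\to\infty$. Hence

$$r-1\sim(x-\tau)/u,\qquad N-n\sim(m-x)/u. \tag{18}$$

Call an integer $t$ *marked* if both $(t-2L,t]$ and $[t+j,t+j+2L)$ contain a large index. By (16) and $a(\tau)\ge e^{-h}$,

$$P\{t\text{ is marked}\}\le a(\tau)+(2L\pi)^2=(1+o(1))\,a(\tau). \tag{19}$$

Let $G_t$ be the event that $t,\dots,t+r-1$ are all marked, and put $\beta:=P(G_1\setminus G_0)$. In the present case every integer in $[i_1,i_2-j]$ is marked, and $i_2-i_1\ge n-1$. So $G_{i_1}$ occurs, with $1\le i_1\le N-n+1$. By stationarity,

$$P\Big(\bigcup_{t=1}^{N-n+1}G_t\Big)\le P(G_1)+(N-n)\beta.$$

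On the other hand, the events $G_1$ and $G_t\setminus G_{t-1}$, $2\le t\le r$, all imply that $r$ is marked. They are disjoint, because on $G_t\setminus G_{t-1}$ the last unmarked integer before $r$ is $t-1$. Therefore

$$P(G_1)+(r-1)\beta\le P\{r\text{ is marked}\}.$$

By (18) and (19), the present case has probability at most

$$\max\Big\{1,\frac{N-n}{r-1}\Big\}P\{r\text{ is marked}\}\le(1+o(1))\,\Gamma.$$

Steps 2–4 give $Q\le(1+o(1))\Gamma$. Since $Q_u\le Q$, Step 1 completes the proof. ■

**Remarks:**

1. By (9), the coefficients in (2)–(4) may also be replaced by $2\lambda(l-1)$, with $\lambda$ as chosen in the proof for $F=1$. Since $\lambda\le1$ in the Hoeffding case and $\lambda\le\nu$ in the others, this improves the bounds proved in [15] for small $l$ as well.

2. Lemma 1 also gives the Chernoff bound with a remainder free of $l$, on taking $\mu=\ln Ee^{\lambda Y_0}$. If $f$ ranges over an interval of length one, then $d=b=1$, $\lambda=4\epsilon$ and $\mu=2\epsilon^2$ give
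$$q_u(m,\epsilon),\ q_l(m,\epsilon)\le e^{-2l\epsilon^2}+(2/\epsilon+16)\,\alpha(k). \tag{20}$$

3. For the coefficient $\alpha_f$, the constant 4 in (2) is the best possible as $\epsilon/F\to0$. To see this, take $F=k=1$, fix $3/4<\kappa<\gamma<1$, and let $\epsilon$ be small. Put $n:=\lfloor\gamma^2m\rfloor$ and $D:=\lceil(1-\kappa)\epsilon m+m^{2/3}\rceil$.

   Form a stationary sequence by concatenating i.i.d. blocks of length $n+D$ with a uniform random shift. A block starts with $n$ fair signs. If their sum has modulus at least $\kappa\epsilon m$, the other $D$ entries equal its sign; otherwise they are fair signs too. Let $\pi$ be the probability that these entries are forced to be $+1$. Every unforced entry has conditional mean zero given the past and the shift, so $\alpha_f(1)\le\pi D/[2(n+D)]$.

   For small $\epsilon$, Cramér's theorem and $\kappa<\gamma$ give $e^{-m\epsilon^2/2}=o(\pi)$ and $\pi\to0$ as $m\to\infty$. The sample contains a complete, positively forced block with probability $\pi(m-n-D+1)/(n+D)$. Given this, the other entries sum to more than $-m^{2/3}$ with probability tending to one, in which case $S_m>m\epsilon$. So the coefficient of $\alpha_f(1)$ must be at least
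$$\lim_{m\to\infty}\frac{2(m-n-D)}D=\frac{2(1-\gamma^2)}{(1-\kappa)\epsilon}-2.$$
Multiplying by $\epsilon$ and letting $\epsilon\to0$, $\kappa\to\gamma$ and $\gamma\to1$ gives 4.

## IV. An Application to PAC Learning

The estimates above are now applied to learning under a fixed distribution. Background can be found in [14].

### A. The PAC Learning Problem Formulation

Let $\mathcal F$ be a family of measurable functions from $X$ to $[0,1]$, with the distance $d_{P_0}(f,g):=\int|f-g|\,dP_0$. An algorithm observes $(\mathcal X_t,f(\mathcal X_t))$, $1\le t\le m$, for an unknown $f\in\mathcal F$, and returns a hypothesis $h_m$. Its learning rate is

$$r(m,\epsilon):=\sup_{f\in\mathcal F}P\{d_{P_0}(f,h_m)>\epsilon\}.$$

### B. Known Results

Suppose $\mathcal F$ has a finite $\epsilon/2$-cover $g_1,\dots,g_N$. The minimal empirical risk algorithm returns a $g_i$ that minimizes

$$\hat J_i:=\frac1m\sum_{t=1}^m|f(\mathcal X_t)-g_i(\mathcal X_t)|.$$

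For i.i.d. inputs, $r(m,\epsilon)\le N\exp(-m\epsilon^2/8)$; see [14]. For $\alpha$-mixing inputs, [15, Theorem 4] shows that $r(m,\epsilon)\to0$, using the exponentially growing remainder in (1).

### C. Fixed Distribution Learning with Alpha-Mixing Input Sequences

**Theorem 4:** For any stationary input process and $1\le k\le m$, the minimal empirical risk algorithm satisfies

$$r(m,\epsilon)\le N\Big[\exp\Big(-\frac{m\epsilon^2}{8k}\Big)+\Big(\frac8\epsilon+16\Big)\alpha(k)\Big].$$

If $\alpha(k)\le a(k)$ for all $k$, where $a$ is a slow rate, then also $r(m,\epsilon)\le(1+o(1))N\,\Gamma(m,m\epsilon/4)$ for each fixed $\epsilon\in(0,1)$.

**Proof:** Fix $f$, put $J_i:=d_{P_0}(f,g_i)$, and number the cover so that $J_1\le\epsilon/2$. If the algorithm selects an index with $J_i>\epsilon$, then $\hat J_i\le\hat J_1$. Hence either $\hat J_1-J_1>\epsilon/4$ or $J_i-\hat J_i>\epsilon/4$. Failure is thus contained in a union of at most $N$ one-sided deviation events, each for a zero-mean function ranging over an interval of length one. Apply (20), or Theorem 3 with $F=1$, at the deviation $\epsilon/4$. ■

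For i.i.d. inputs and $k=1$, the first estimate is exactly the known bound.

## V. Discussion and Conclusions

For stationary inputs, the exponentially growing remainders in [15] can be replaced by remainders independent of the sample size, with no loss in the classical exponents. For slow mixing rates, the worst-case deviation probability is given asymptotically by (6), and it is attained by rare bursts of a single length.

Both proofs use stationarity to average over the position of the sample window. Rio's inequalities do not need stationarity, and they also control maxima of partial sums. Neither extension is claimed here.

Three questions remain open. For the full coefficient $\alpha(k)$, the best multiplier in (2) has only been located between $F/\epsilon-1$ and $4F/\epsilon+8$. We have not shown that the logarithm in (3) is necessary. Finally, it is not known how far condition (5) can be relaxed in Theorem 3.
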